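# Guarded Transformation for Linear Time Mu-Calculus: Polynomial in Size, and Polynomial in Length iff P ⊆ NC¹/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision procedures for linear time μ-calculus (νTL) often require guarded formulas, and the known transformations into guarded formulas are exponential. This paper determines the cost of guardedness over infinite words, up to a polynomial, for two measures. The *size* of a formula is its number of distinct subformulas. We show that every closed formula, and even every system of fixpoint equations with arbitrary unguarded cycles, can be transformed in polynomial time into an equivalent guarded alternation-free formula of polynomial size. The same holds for alternating parity automata whose transition function is monotone but is given by a Boolean circuit with negations. The *length* of a formula is the number of nodes in its syntax tree. When the number of propositions is unbounded, the optimal increase in length is polynomially related to the cost of turning Boolean circuits into Boolean formulas. It is therefore polynomial iff $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$, and it is at least $n^{3/2-o(1)}$. The upper bounds use, as a cited result, a recent polynomial-time algorithm for fixed points of $\ell_\infty$-contractions.

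## 1 Introduction

Linear time μ-calculus (νTL) [1], [2] describes infinite words by a next operator together with least and greatest fixpoints. It defines exactly the ω-regular languages. A formula is *guarded* if a next operator stands between every variable and its binder. Guardedness forces the unfolding of fixpoints to advance along the word, and many tableau methods and proof systems depend on it.

The decision procedure of Liu, Duan and Tian [3] is an example. It repeatedly splits a formula into a present part and a future part, and it is stated for guarded formulas only. Its authors point out that making a formula guarded has an exponential cost. We ask whether this cost is necessary.

The question has a long history. The first transformations [4], [5] are exponential. Later ones were claimed to be linear [6] or quadratic [7], but Bruse, Friedmann and Lange [8] showed that they can also produce exponentially many distinct subformulas. They proved as well that guarding systems of fixpoint equations is at least as hard as solving parity games. Seidl and Neumann [9] guard plain formulas at polynomial cost, but their output is an equation system and their polynomial bound does not cover general systems as input.

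Parity games have recently been shown to be solvable in polynomial time (see [10]). This does not by itself give a guarded transformation. Everything an unguarded system does at one position can be summarized by a monotone function of the values at the next position, and a parity game algorithm yields a small circuit for that function. However, the circuit contains negations, so it cannot be placed under a fixpoint operator. Removing negations from a circuit for a monotone function can require exponential size [11].

We show that this obstacle disappears on words. First, a parity condition is replaced by polynomially many simple fixpoints, with the transition function used only as a black box. Second, each simple fixpoint is made syntactically positive by computing the whole chain of its approximants at every position. Third, the resulting equations are folded into one formula by storing the current equation in the position of the word.

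The contributions are the following.

- Every closed νTL formula and every equation system can be transformed in polynomial time into an equivalent guarded alternation-free formula with shared subformulas (Theorem 12). There is no restriction on alternation depth or on the number of propositions.
- The same holds for automata whose transition function is only *semantically* monotone and is given by an arbitrary Boolean circuit (Theorem 12).
- For formulas written as trees over arbitrarily many propositions, the optimal cost of guarding is polynomially related to the cost of converting circuits into formulas (Theorem 13). A polynomial bound holds iff $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$ (Corollary 14).

The upper bounds rely on the contraction algorithm quoted as Theorem 1. All results concern infinite words.

Section 2 introduces the basic notions. Sections 3, 4 and 5 translate formulas successively into monotone automata, cascades and weak systems. Section 6 constructs the guarded formula, and Section 7 proves the complexity results. Section 8 discusses related work and Section 9 concludes.

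## 2 Preliminaries

### 2.1 Syntax and Semantics of νTL

Let $\mathcal P$ be a finite set of propositions. A *literal* $\ell$ is a proposition, its negation, $true$ or $false$. Formulas are given by

$$\phi::=\ell\mid X\mid\phi\vee\phi\mid\phi\wedge\phi\mid\bigcirc\phi\mid\mu X.\phi\mid\nu X.\phi .$$

We write $\sigma$ for $\mu$ or $\nu$. Each variable $X$ is bound by only one subformula $\sigma X.\phi_X$, which may occur several times. A formula is *guarded* if a $\bigcirc$ lies between every occurrence of a variable and its binder. It is *alternation-free* if no μ-variable is free in a ν-subformula and no ν-variable is free in a μ-subformula. For closed $\phi$, we write $\neg\phi$ for the dual formula, with fresh variables.

A *word* is a sequence $w=w_0w_1\cdots$ of letters $w_i\subseteq\mathcal P$. Its suffix from position $i$ is $w_{\ge i}$. We use the standard game semantics [12]. Eve and Adam play on pairs $(\psi,i)$ of a subformula and a position.

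- Eve chooses at $\vee$ and Adam chooses at $\wedge$.
- From $(\bigcirc\psi,i)$ the play moves to $(\psi,i+1)$.
- From $(\sigma X.\phi_X,i)$ and from $(X,i)$ it moves to $(\phi_X,i)$. The latter move is an *unfolding*.
- At $(\ell,i)$, Eve wins iff $w_i$ satisfies $\ell$.

An unfolding of $X$ has a priority that is even for $\nu$, odd for $\mu$, and larger for outer binders. All other moves have priority 0. Eve wins an infinite play iff the largest priority occurring infinitely often is even. A closed formula $\phi$ holds at $i$ iff Eve wins from $(\phi,i)$, and it holds on $w$ iff it holds at 0.

An *equation system* consists of finitely many equations $X=\phi_X$ with fixpoint-free right-hand sides, a priority for each variable, and an initial variable. Every variable that occurs has an equation. The semantics is given by the same game. Equation systems cover vectorial fixpoints and alternating parity automata with ε-transitions [8].

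### 2.2 Size and Length

The *size* of a formula is its number of distinct subformulas, as in [8]. Its *length* is the number of nodes of its syntax tree. For an equation system we sum over the right-hand sides. Algorithms read and write formulas as directed acyclic graphs.

Boolean circuits have binary $\wedge,\vee$ gates and $\neg$ gates, and their size counts gates and inputs. Boolean formulas are built from literals by $\wedge$ and $\vee$. We use the standard fact that a polynomial-time algorithm yields circuits that can be constructed in polynomial time.

### 2.3 Monotone Games

Let $Q$ be a set of $n$ states and let $D=\{0,\dots,d-1\}$. A sequence of monotone maps $f_i:2^{Q\times D}\to2^Q$, $i\in\mathbb N$, defines a game on $Q\times\mathbb N$. A set $U\subseteq Q\times D$ is *legal* at $(q,i)$ if $q\in f_i(U)$. Eve chooses a legal set $U$ and Adam chooses $(q',p)\in U$. The play then moves to $(q',i+1)$ with priority $p$. A player who cannot move loses, and infinite plays are judged as above.

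Let $W(i)$ be the set of states from which Eve wins at position $i$. Then

$$W(i)=f_i(W(i+1)\times D).\tag{1}$$

By positional determinacy [12], each player has a *strategy graph* on his or her winning region. The edges leaving $(q,i)$ form a subset of $Q\times D$, and all infinite paths are won by that player. In Eve's graph this subset is legal. In Adam's graph it consists of all his replies, so it meets every legal set.

If all $f_i$ equal one map $f$, the game is *stationary*. The winning set $Win(f)$ and the strategy graphs can then be taken independent of $i$. Finite parity games are a special case.

The next result was obtained by Fearnley, building on OpenAI's price search, and by Hajiaghayi and Mittal. We use it in the form reported by Comin [10, Sections 1 and 6.2].

**Theorem 1 (see [10]).** *Let $T:[-1,1]^n\to[-1,1]^n$ be a $(1-2^{-b})$-contraction in the $\ell_\infty$ norm, given by an evaluation oracle. A point within distance $2^{-k}$ of its fixed point can be computed deterministically with a number of evaluations and bit operations polynomial in $n+b+k$.*

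**Lemma 2.** *There is a deterministic algorithm Solve that, given oracle access to a monotone map $f$, computes $Win(f)$ in time polynomial in $n+d$.*

*Proof.* We follow the usual reduction to discounted games [13]. Put $\rho_p=(-1)^p(2n)^{p-d}$ and $\eta=(2n)^{-d}/(4n)$. Let $\beta=1-2^{-b}$, where $b$ is least with $2^{-b}\le\eta/(4n)$. Then $\beta^n\ge3/4$. Define

$$T(x)_q=\max_{U:\,q\in f(U)}\ \min_{(q',p)\in U}\big((1-\beta)\rho_p+\beta x_{q'}\big),$$

with $\max\emptyset=-1$ and $\min\emptyset=1$. This is a $\beta$-contraction of $[-1,1]^Q$. By monotonicity, it suffices to try the empty set and the sets of pairs whose score is at least a given score. Hence $T$ can be evaluated with $nd+1$ oracle calls.

Let $v$ be the fixed point of $T$ and let $q\in Win(f)$. Starting from $q$, follow in Eve's graph the edges that attain the minimum. Each such edge, from $r$ to $r'$ with priority $p$, satisfies $v_r\ge(1-\beta)\rho_p+\beta v_{r'}$. Within $n$ steps we reach a state $c$ that either has no edges, so that $v_c=1$, or lies on a cycle. Such a cycle has priorities $p_0,\dots,p_{k-1}$ with $k\le n$ and with an even maximum $p$. Therefore

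$$v_c\ge\frac{\sum_{t<k}\beta^t\rho_{p_t}}{\sum_{t<k}\beta^t}\ge\frac{(2n)^{p-d}(\beta^n-1/2)}{n}\ge\eta .$$

In both cases $v_q\ge\beta^n\eta-n(1-\beta)\ge\eta/2$. Symmetrically, following maximizing edges in Adam's graph gives $v_q\le-\eta/2$ for $q\notin Win(f)$. It remains to approximate $v$ within $\eta/4$ by Theorem 1. □

## 3 Monotone Automata for νTL Formulas

In this section the behaviour of a formula at one position is summarized by a circuit.

**Definition 1.** A *monotone automaton* consists of sets $Q$ and $D$, an initial state $q_0$, and a Boolean circuit. The circuit maps a letter $a$ and a set $U\subseteq Q\times D$ to a set $F_a(U)\subseteq Q$, and each $F_a$ is monotone. A word $w$ is accepted iff $q_0\in W(0)$ in the game with $f_i=F_{w_i}$. The size of the automaton is the size of its circuit.

Note that the circuit may apply negations to $U$.

**Theorem 3.** *Every closed formula and every equation system can be transformed in polynomial time into an equivalent monotone automaton.*

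*Proof.* Let $Q$ be the set of subformulas. After renumbering priorities, we have $d=O(|Q|)$.

For a letter $a$ and a set $U$, consider the following *local game*. It is played like the evaluation game at one position carrying $a$, and it records the largest priority $p$ seen so far. When $\bigcirc\psi$ is reached, the play stops and Eve wins iff $(\psi,p)\in U$. Literals and infinite plays are judged as usual.

Let $F_a(U)$ be the set of subformulas from which Eve wins the local game. This set is monotone in $U$. The local game is a finite parity game of polynomial size, so Lemma 2 provides the circuit.

Suppose Eve wins the game of the automaton. In the evaluation game she follows, at each position, a local winning strategy for the set she would choose. A play that stays at one position is then won by her. Any other play induces a play of the automaton with the same largest recurring priority.

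Conversely, suppose she has a positional winning strategy in the evaluation game. At $(\psi,i)$ she chooses the set of all pairs $(\psi',p)$ with which a play following this strategy can leave position $i$. This set is legal. Every resulting infinite play expands to a play that follows her strategy, so she wins it. □

## 4 Cascades

In this section the sets $W(i)$ of a monotone automaton are computed by polynomially many successive simple fixpoints.

### 4.1 Definition of Cascade

A *track* assigns a bit to every position.

**Definition 2.** A *cascade* is a finite sequence of *strata*. A stratum has a tuple $z$ of new tracks, a type μ or ν, and a Boolean circuit $G$ that computes a function monotone in its last argument. On a word $w$, the tuple $z$ is the least (for μ) or greatest (for ν) solution of

$$z(i)=G\big(w_i,\ u(i),\ u(i+1),\ z(i+1)\big)\qquad(i\in\mathbb N),$$

where $u$ consists of the tracks of all earlier strata. The size of a cascade is the total size of its circuits.

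**Example 1.** Given a track $x$, take the least solution of $y(i)=x(i)\vee y(i+1)$. Then take the greatest solution of $z(i)=y(i)\wedge z(i+1)$. The track $z$ is constant, and it tells whether $x$ is true infinitely often.

A stratum that ignores $z(i+1)$ can apply any circuit to earlier tracks. Thus a cascade can keep ordinary data in constant tracks and compute with them.

### 4.2 Labels in Strategy Graphs

Fix a word, a player and that player's strategy graph. Call a priority *bad* if its parity favours the opponent. The *priority of a path* is the largest priority on it.

We order $\mathbb Z^D$ lexicographically, with larger priorities more significant. Write $t\rhd_pt'$ if the restriction of $t$ to the coordinates $\ge p$ is at least that of $t'$, and is strictly larger when $p$ is bad. The following facts are immediate.

- If $t\rhd_pt'\rhd_{p'}t''$, then $t\rhd_{\max(p,p')}t''$.
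- The relation $t\rhd_pt'$ is preserved by increasing $t$ or decreasing $t'$.
- If $p$ is bad, then $t\rhd_pt$ is false.

**Lemma 4.** *The vertices of the strategy graph have a labelling $\lambda$ by at most $nd+1$ vectors with the following property. For every vertex $v$ there is a position $h$ such that every path of priority $p$ from $v$ to a vertex $u$ beyond position $h$ satisfies $\lambda(v)\rhd_p\lambda(u)$.*

*Proof.* Colour each pair $i<j$ by the set of triples $(q,p,q')$ such that a path of priority $p$ leads from $(q,i)$ to $(q',j)$. By Ramsey's theorem, all pairs from some infinite set $H$ have the same colour $E$. Regard $E$ as a graph on $Q$. It has no cycle of bad priority, because such a cycle would give an infinite path won by the opponent.

Define vectors $m(q)$ as follows. If $p$ is bad, $m(q)_p$ is twice the largest number of edges of priority $p$ on an $E$-path from $q$ that uses only priorities $\le p$. This number is finite, since such a path cannot repeat an edge of priority $p$. If $p$ is not bad, $m(q)_p=0$. Every edge $(q,r,q')\in E$ satisfies

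$$m(q)_p\ge m(q')_p\ \text{ for all }p\ge r,\qquad m(q)_r\ge m(q')_r+2\ \text{ if }r\text{ is bad}.\tag{2}$$

Obtain $g(q,r)$ from $m(q)$ by setting all coordinates below $r$ to $-1$, and by adding 1 to coordinate $r$ if $r$ is bad. Then $g(q,r)\rhd_rm(q)$.

For a vertex $v$, let $h$ be the first element of $H$ after its position. Let $\lambda(v)$ be the largest $g(q,r)$ such that a path of priority $r$ leads from $v$ to $(q,h)$. If there is no such path, let $\lambda(v)=(-1,\dots,-1)$.

Consider a path from $v$ to a vertex $u$ beyond $h$. Split it at $(q,h)$ into two parts, of priorities $r$ and $p$. The first part gives $\lambda(v)\rhd_rm(q)$. It remains to show $m(q)\rhd_p\lambda(u)$.

This is clear if $\lambda(u)=(-1,\dots,-1)$. Otherwise $\lambda(u)=g(q',r')$ for a path of priority $r'$ from $u$ to a position in $H$. Hence $(q,\max(p,r'),q')\in E$. If $r'<p$, then $\lambda(u)$ agrees with $m(q')$ on the coordinates $\ge p$, and (2) applies. If $r'\ge p$, then (2) shows that $m(q)\ge\lambda(u)$ in every coordinate, strictly in coordinate $p$ if $p$ is bad. □

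The labels are used only in the analysis.

### 4.3 Algorithm for Computing Winning Sets

We first extend the maps $f_i$ so that they record the largest priority seen. For $N\subseteq Q\times D$, let

$$(q,r)\in\hat f_i(N)\iff q\in f_i\big(\{(q',p):(q',\max(r,p))\in N\}\big).$$

The algorithm keeps an infinite set $K$ of *marked* positions, which only shrinks. It runs *Solve* as if the game between marked positions were stationary. Queries are handled by the following procedure.

**Algorithm 1: Ask($U$)**

1. Let $S$ be the greatest solution of $S(i)=U^i\cap\hat f_i(S(i+1))$, where $U^i=U$ for $i\in K$ and $U^i=Q\times D$ otherwise.
2. Let $R$ be the least solution of $R(i)=S(i)\cup\hat f_i(R(i+1))$.
3. Set $V:=\emptyset$.
4. For each $q\in Q$ in turn, let $K_q=\{i\in K:(q,0)\in R(i)\}$. If $K_q$ is infinite, set $K:=K_q$ and add $q$ to $V$. Otherwise set $K:=K\setminus K_q$.
5. Return $V$.

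After the call, $K$ is still infinite, and $V=\{q:(q,0)\in R(i)\}$ for every $i\in K$.

Since $K$ changes, the results of different calls need not come from one monotone map. We therefore correct them. Let $(U_s,V_s)$ range over the earlier queries and answers in the current run of *Solve*. The answer to the query $U$ is

$$\Big(Ask(U)\cup\bigcup_{U_s\subseteq U}V_s\Big)\cap\bigcap_{U_s\supseteq U}V_s ,\tag{3}$$

where an empty intersection is $Q$. By induction, $U_s\subseteq U_{s'}$ implies $V_s\subseteq V_{s'}$. So the answers extend to a monotone map, and *Solve* halts within its time bound.

**Algorithm 2: WinSets**

1. Set $K:=\mathbb N$.
2. Run *Solve* $4n(nd+1)+1$ times, answering its queries by (3). Each run starts with an empty history, but $K$ is never reset.
3. Let $O$ be the set of states that belong to a majority of the outputs.
4. Execute Lines 1 and 2 of *Ask* with $U=O\times D$.
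5. Return the sets $\{q:(q,0)\in R(i)\}$, $i\in\mathbb N$.

### 4.4 Correctness

Let $\lambda_E$ and $\lambda_A$ be the labellings of Lemma 4 for Eve and Adam. Let $b_E(q)$ be the least label that $(q,i)$ has in Eve's graph for infinitely many $i\in K$, and let $b_E(q)=\infty$ if there is none. Define $b_A(q)$ in the same way.

These values can only increase when $K$ shrinks. Call a run of *Solve* *stable* if none of them changes during the run. At most $2n(nd+1)$ runs are not stable.

**Lemma 5.** *If a stable run has output $O'$, then $W(i)=O'$ for all but finitely many positions $i$ that are marked at the end of the run.*

*Proof.* For $b_E(q)<\infty$, put

$$A_E(q)=\{(q',p):b_E(q')<\infty\text{ and }b_E(q)\rhd_pb_E(q')\}.$$

Define $A_A(q)$ likewise, using Adam's labels and his bad priorities. The graph on $Q$ given by the sets $A_E(q)$ has no cycle of odd priority. The graph given by the sets $A_A(q)$ has no cycle of even priority.

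Call an answer $V$ to a query $U$ *sound* if the following hold for all $q$.

- (E) If $b_E(q)<\infty$ and $A_E(q)\subseteq U$, then $q\in V$.
- (A) If $b_A(q)<\infty$ and $A_A(q)\cap U=\emptyset$, then $q\notin V$.

We first show that the result of $Ask(U)$ is sound. Let $K$ and $K'$ be the marked sets before and after the call.

Assume the premise of (E). By stability, there is $i\in K'$ with $\lambda_E(q,i)=b_E(q)$. Let $N(i)=\{(q,0)\}$. For $j>i$, let $N(j)$ consist of the pairs $(q',p)$ such that Eve's graph has a path of priority $p$ from $(q,i)$ to $(q',j)$. Her moves are legal, so

$$N(j)\subseteq\hat f_j(N(j+1))\qquad(j\ge i).$$

For all large $j\in K$, each pair of a state and its label at position $j$ occurs infinitely often on $K$. For such $j$ and for $(q',p)\in N(j)$, Lemma 4 gives

$$b_E(q)\rhd_p\lambda_E(q',j)\ge b_E(q').$$

Hence there is $j_0>i$ with $N(j)\subseteq A_E(q)\subseteq U$ for all $j\in K$ with $j\ge j_0$. Since $S$ is the greatest solution, $N(j)\subseteq S(j)$ for all $j\ge j_0$. Backward induction from $j_0$ gives $N(i)\subseteq R(i)$. Thus $q\in V$.

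Assume the premise of (A), and define $i$ and $N(j)$ in the same way from Adam's graph. As before, $N(j)\cap U=\emptyset$ for all large $j\in K$. Adam's edges meet every legal set, so $\hat f_j$ maps sets disjoint from $N(j+1)$ to sets disjoint from $N(j)$. By backward induction from the large elements of $K$, the set $S(j)$ is disjoint from $N(j)$ for all $j\ge i$.

Put $N(j)=\emptyset$ for $j<i$. The complements of the sets $N(j)$ then form a prefixed point of the equation for $R$. Hence $(q,0)\notin R(i)$, and $q\notin V$.

The correction (3) preserves soundness. Indeed, the premise of (E) passes to supersets of $U$, and the premise of (A) passes to subsets. So all answers $(U_s,V_s)$ of the run are sound. They agree with both of the monotone maps

$$f^+(U)=\bigcap_{U_s\supseteq U}V_s,\qquad f^-(U)=\bigcup_{U_s\subseteq U}V_s .$$

Since *Solve* is deterministic, $O'=Win(f^+)=Win(f^-)$.

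By (E), the set $A_E(q)$ is legal at $q$ for $f^+$. So $O'$ contains every $q$ with $b_E(q)<\infty$. By (A), every set that is legal at $q$ for $f^-$ meets $A_A(q)$. So $O'$ contains no $q$ with $b_A(q)<\infty$. Finally, for all large marked $i$, each $q\in W(i)$ has $b_E(q)<\infty$ and each $q\notin W(i)$ has $b_A(q)<\infty$. □

**Theorem 6.** *Algorithm WinSets returns $W(i)$ at every position $i$.*

*Proof.* The final set $K$ is infinite and is contained in all earlier marked sets. By Lemma 5, all stable runs have the same output. They form a majority, so $W(i)=O$ for all large $i\in K$.

Put $\hat W(i)=W(i)\times D$. By (1), we have $\hat W(i)=\hat f_i(\hat W(i+1))$. In Line 4, $S(i)\subseteq\hat W(i)$ holds at large marked positions, and hence everywhere by backward induction. Since $S$ is the greatest solution, $S(i)=\hat W(i)$ for all large $i$.

It follows that $\hat W$ solves the equation for $R$, so $R(i)\subseteq\hat W(i)$ for all $i$. Equality holds for large $i$, and hence everywhere by backward induction. □

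### 4.5 Size of the Cascade

**Lemma 7.** *From a monotone automaton one can construct in polynomial time a cascade that computes the sets $W(i)$ on every word.*

*Proof.* Store $K$ as a track, using a new track after each change. Store the configuration of *Solve*, the history and the outputs in constant tracks.

Lines 1 and 2 of *Ask* are single strata. Line 4 needs $O(n)$ strata by Example 1. One step of *Solve*, the correction (3) and the majority are computed by circuits of polynomial size.

Provide one copy of *Ask* for each possible step of each run. A constant track tells whether this step is a query, and $K$ is left unchanged if it is not. Both the number of runs and the number of steps per run are polynomial. □

## 5 Positive Form of Cascades

The circuits of a cascade may still negate the tracks that they define. In this section these negations are removed.

**Definition 3.** A *weak system* is an equation system $q=\delta(q)$, whose variables we call states, with the following properties.

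1. Each $\delta(q)$ is built by $\wedge$ and $\vee$ from literals and terms $\bigcirc q'$.
2. The states are partitioned into classes $Q_1,\dots,Q_h$, and equations of $Q_j$ mention only $Q_1\cup\dots\cup Q_j$.
3. Each class has a type $\sigma_j$. Its states have priority 1 if $\sigma_j=\mu$, and priority 0 if $\sigma_j=\nu$.

As usual, such a system can be evaluated class by class, taking the least or greatest solution according to the type.

Let $B(s)$ be the least number such that every Boolean function with a circuit of size at most $s$ has a Boolean formula of length at most $B(s)$.

**Theorem 8.** *From a cascade of size $N$ one can construct in polynomial time a weak system with an equivalent state for each track. There is also such a system of length $N^{O(1)}B(N^{O(1)})$.*

*Proof.* We treat the strata in order. Whenever we add a class, we also add its dual class. The dual class has the opposite type. Its equations are obtained by exchanging $\wedge$ with $\vee$, negating literals and replacing each state by its dual. Thus every state has a dual state denoting its complement.

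By complementing its tracks, we may assume that the current stratum has type μ. Let it have $m$ tracks, and identify a tuple of bits with a set of tracks. The earlier circuits together compute $u(i)$ from $w_i$ and $u(i+1)$. So the equation has the form $z(i)=G_i(z(i+1))$, where $G_i$ is monotone and is computed from $w_i$ and $u(i+1)$ by a circuit of size $O(N)$.

The approximants are $z^0(i)=\emptyset$ and $z^{t+1}(i)=G_i(z^t(i+1))$. Their distinct values at position $i$ form a chain

$$\emptyset=c_0(i)\subsetneq c_1(i)\subsetneq\dots\subsetneq c_{r(i)}(i)=z(i),\qquad r(i)\le m .$$

For $l\le r(i+1)$, deleting repetitions from the list

$$\emptyset,\ G_i(c_0(i+1)),\ \dots,\ G_i(c_l(i+1))\tag{4}$$

gives an initial segment of the chain at $i$.

We introduce a μ-class with states $[k,x,b]$, where $1\le k\le m$, $x$ is a track of the stratum, and $b\in\{0,1\}$. The *intended meaning* of $[k,x,b]$ at $i$ is that $k\le r(i)$ and bit $x$ of $c_k(i)$ equals $b$.

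For $0\le l\le m$, let $C_{k,x,b,l}$ be a circuit with inputs $w_i$, $u(i+1)$ and $y_1,\dots,y_l$. It forms the list $\emptyset,G_i(\emptyset),G_i(y_1),\dots,G_i(y_l)$ and deletes repetitions. It accepts iff entry $k$, counting from 0, exists and has bit $x$ equal to $b$. Its size is polynomial in $N$.

Push all negations of this circuit to the inputs, which at most doubles the number of gates. Then make the following substitutions.

- An earlier track at $i+1$ becomes $\bigcirc$ applied to its state. Its negation becomes $\bigcirc$ applied to the dual state.
- Bit $x'$ of $y_j$ becomes $\bigcirc[j,x',1]$. Its negation becomes $\bigcirc[j,x',0]$.

Call the result $C^+_{k,x,b,l}$. It is positive in all states. The equations are

$$[k,x,b]=C^+_{k,x,b,0}\ \vee\ \bigvee_{l=1}^m\Big(\big(\bigcirc[l,x,0]\vee\bigcirc[l,x,1]\big)\wedge C^+_{k,x,b,l}\Big).$$

We claim that their least solution is the intended meaning.

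Under the intended meaning, disjunct $l$ can hold at $i$ only if $l\le r(i+1)$. In that case $C^+_{k,x,b,l}$ evaluates the circuit on the true list (4). So the intended meaning is a prefixed point, and it contains the least solution.

For the converse, we prove the following by induction on $t$, for all $i$. If $z^t(i)=c_k(i)$, then the least solution agrees with the intended meaning at $i$ on all states with first index at most $k$.

For $t=0$ there is nothing to prove. Let $z^{t+1}(i)=c_k(i)$ and $z^t(i+1)=c_l(i+1)$. By the induction hypothesis, the states with first index at most $l$ are correct at $i+1$. The list (4) yields $c_0(i),\dots,c_k(i)$. Hence disjunct $l$ establishes every intended statement about these sets. This proves the claim.

Track $x$ is now represented by one more state of the class, with right-hand side $\bigvee_k\delta([k,x,1])$.

With shared subformulas, the whole construction takes polynomial time. For the bound on length, replace each circuit $C_{k,x,b,l}$ by a shortest Boolean formula before substituting. The argument used only the function that the circuit computes. □

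## 6 Guarded Formulas for Weak Systems

Fix a weak system with states $0,\dots,n-1$ and initial state 0. Put $M=2n$. In this section, a formula is *small* if it can be constructed from the system and $\mathcal P$ in polynomial time, and its length is polynomial in $|\mathcal P|$ and the length of the system.

### 6.1 Local Definitions

For closed $\gamma$, write $[\gamma\,?\,\alpha:\beta]$ for $(\gamma\wedge\alpha)\vee(\neg\gamma\wedge\beta)$. In the evaluation game we may treat a closed subformula as a literal. We may also treat this conditional as a forced move, since any deviation loses at once.

Let $\beta_j$ mention only $X_1,\dots,X_{j-1}$ among the variables $X_1,\dots,X_m$. Put

$$\Lambda_{m+1}=\beta,\qquad\Lambda_j=\sigma X_j.[\gamma\,?\,\Lambda_{j+1}:\beta_j].$$

We denote $\Lambda_1$ by $\mathrm{let}^\sigma_\gamma(X_1:=\beta_1,\dots,X_m:=\beta_m;\ \beta)$. It contains $\beta$ and each $\beta_j$ once, and it has two properties.

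- A play that enters it at a position satisfying $\gamma$ is led to $\beta$.
- A play that meets $X_j$ at a position violating $\gamma$ is led to $\beta_j$.

Each use of this construct has fresh variables.

### 6.2 Periodic Suffixes

A word $v$ is *$\pi$-periodic* if $v=v_{\ge\pi}$, and *constant* if it is 1-periodic. Periodicity is expressed by $per_\pi=\nu Y.(eq_\pi\wedge\bigcirc Y)$, where $eq_\pi$ compares the current letter with the letter $\pi$ steps ahead.

Position $i$ is *terminal* if $w_{\ge i}$ is not constant and $w_{\ge i+1}$ is $\pi$-periodic for some $1\le\pi\le M$. This is expressed by

$$term=\neg per_1\wedge\bigvee_{\pi=1}^M\bigcirc per_\pi .$$

**Lemma 9.** *For each state $q$ there is a small closed formula $\tau_q$, guarded and alternation-free, that agrees with $q$ at all terminal positions.*

*Proof.* Whether a state $q'$ holds on $(a_0\cdots a_{\pi-1})^\omega$ can be decided in polynomial time, class by class. Take a circuit for this problem with negations only at the inputs. List its gates in topological order, with the output last, and give gate $j$ a variable $X_j$, $1\le j\le m$.

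For an input that tests the literal $\ell$ on $a_k$, let $\beta_j=\bigcirc^k\ell$. For a gate that applies $*\in\{\wedge,\vee\}$ to gates $j'$ and $j''$, let $\beta_j=\bigcirc^\pi X_{j'}*\bigcirc^\pi X_{j''}$. Put

$$\tau'_{q'}=\bigvee_{\pi,\gamma}\Big(\bigcirc per_\pi\wedge\gamma\wedge\bigcirc\neg\gamma\wedge\mathrm{let}^\mu_\gamma(X_1:=\beta_1,\dots,X_m:=\beta_m;\ \bigcirc X_m)\Big).$$

Here $1\le\pi\le M$, and $\gamma$ ranges over the formulas $\bigcirc^k\ell$ with $k<\pi$.

Suppose the first three conjuncts of a disjunct hold at $i$. Variables are then met only at positions $i+1+t\pi$ with $t\ge0$. All these positions have the suffix $w_{\ge i+1}$, so they violate $\gamma$. Hence the last conjunct evaluates the circuit, and it holds iff $q'$ holds at $i+1$.

If $i$ is terminal with period $\pi$, the letters $w_i,\dots,w_{i+\pi}$ are not all equal. So some $\gamma$ satisfies the first three conjuncts. Finally, obtain $\tau_q$ from $\delta(q)$ by replacing each $\bigcirc q'$ with $\tau'_{q'}$. □

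### 6.3 Clocks

**Definition 4.** A closed formula is a *clock* for $w$ if the set $C$ of positions where it holds satisfies the following conditions.

1. $0\in C$.
2. Distinct elements of $C$ differ by at least $M$.
3. For each $c\in C$, the interval $(c,c+3M]$ contains an element of $C$ or a terminal position.

**Lemma 10.** *There is a family $\mathcal C$ of at most $3M$ small closed formulas, guarded and alternation-free, with the following properties. Every member that holds on a word is a clock for that word. No member holds on a constant word. If $w$ is not constant and position 0 is not terminal, then some member holds on $w$.*

*Proof.* The *window* at $i$ is $u_i=w_i\cdots w_{i+2M}$. It is *irregular* if it has no period in $\{1,\dots,M\}$. Order windows lexicographically, as bit strings. Position $j\ge M$ is a *valley* if $u_j$ is irregular and $u_j\le u_k$ for all irregular $u_k$ with $|k-j|\le M$.

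Two valleys at distance $\pi\le M$ would have equal windows, and these windows would have period $\pi$. So valleys are more than $M$ apart.

Call $i$ a *seed* if $i+M$ is a valley or $i$ is terminal. The first condition is a Boolean combination of polynomial length of formulas $\bigcirc^k\ell$. Hence seeds are defined by a small formula $seed$. Put

$$tick=\mu Y.\Big(\bigwedge_{0<j<M}\bigcirc^j\neg seed\ \wedge\ (\bigcirc^Mseed\vee\bigcirc^MY)\Big).$$

It holds at $i$ iff there is a seed after $i$ and the distance to the first such seed is a multiple of $M$. The family $\mathcal C$ consists of

$$\bigcirc^rtick\quad(0\le r<2M),\qquad\bigcirc^rterm\wedge\bigcirc^{r-1}\neg term\quad(1\le r<M).$$

A constant word has no seeds, so it satisfies no member. Now let $w$ be non-constant. Let $t$ be its first terminal position, with $t=\infty$ if there is none.

Suppose $t=\infty$. Then no suffix has a period $\le M$. Indeed, a non-constant such suffix starts at a terminal position, and the longest constant suffix is preceded by one.

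It follows that infinitely many windows are irregular. To see this, let $u_i$ and $u_{i+1}$ have periods $\pi,\pi'\le M$, and put $e=i+2M+1$. Then

$$w_e=w_{e-\pi'}=w_{e-\pi'-\pi}=w_{e-\pi},$$

so $u_{i+1}$ also has period $\pi$. If all late windows were regular, some suffix would therefore be $\pi$-periodic. Now take the least irregular window that occurs infinitely often. Its late occurrences are valleys, so there are infinitely many seeds.

Suppose $t<\infty$. All valleys are at most $t$, so all seeds before $t$ are at most $t-M$. The set of terminal positions is $\{t\}$ if $w_{\ge t+1}$ is constant, and is $[t,\infty)$ otherwise. In both cases there is no tick at or after $t$.

Thus, for finite or infinite $t$, the seeds $s_1<s_2<\cdots$ up to $t$ are at least $M$ apart. The ticks in $[s_k,s_{k+1})$ form a progression of difference $M$ that starts in $[s_k,s_k+M)$ and ends at $s_{k+1}-M$. The same holds for $[0,s_1)$ if $s_1\ge M$, and otherwise that interval has no tick.

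Hence consecutive ticks have distance in $[M,2M)$. If $t<M$, there is no tick. If $t\ge M$, the first tick is below $2M$, and either there are infinitely many ticks or the last one is $t-M$.

Consequently, each formula $\bigcirc^rtick$ in $\mathcal C$ that holds on $w$ is a clock, and one of them holds if $t\ge M$. A member of the second kind holds at $i$ iff $i+r=t$. If it holds on $w$, it is therefore a clock with $C=\{0\}$. These members cover the case $1\le t<M$. □

### 6.4 Construction of the Formula

**Theorem 11.** *Let $\theta$ be a Boolean formula that holds for a letter $a$ iff the weak system holds on $a^\omega$. Then the system is equivalent to $(per_1\wedge\theta)\vee\Phi$, where $\Phi$ is small, closed, guarded and alternation-free.*

*Proof.* Fix $\kappa\in\mathcal C$. We represent state $q$ at a clock position $c$ by the position $c-q$, called the *port* of $(q,c)$. A single variable can then stand for all states. To reach the next port in time, the formula simulates two steps of the system for each step along the word.

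For a class index $j$, take fresh variables $Z$ and $X_{k,q}$, where $1\le k\le3n$ and $q<n$. For $0\le x\le3n$ and $y\in\{2x,2x+1\}$, obtain $Step(x,y,q)$ from $\delta(q)$ as follows. Replace each literal $\ell$ by $\bigcirc^{y-x}\ell$, and each term $\bigcirc q'$ by $Next(x,y+1,q')$. Here

$$Next(x,y,q)=\Big[\bigcirc^{y-x}term\ ?\ \bigcirc^{y-x}\tau_q:\big[\bigcirc^{y-x}\kappa\ ?\ \bigcirc^{y-x-q}Z:Cont\big]\Big],$$

where $Cont$ is $Step(x,y,q)$ if $y=2x+1$, and is $\bigcirc X_{x+1,q}$ if $y=2x+2$. We replace $\bigcirc^{y-x-q}Z$ by $false$ when $y-x-q<1$, and we replace $X_{3n+1,q}$ by $false$.

Let $\gamma=\bigvee_{q<n}\bigcirc^q\kappa$. Let $low_j$ be the same disjunction, restricted to states in classes below $j$. Listing the definitions by decreasing $k$, put

$$\Lambda^j=\mathrm{let}^{\sigma_j}_\gamma\Big(X_{k,q}:=Step(k,2k,q)\ ;\ \bigvee_{q<n}\bigcirc^q\big(\kappa\wedge Step(0,0,q)\big)\Big),$$

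$$\Psi^0_\kappa=false,\qquad\Psi^j_\kappa=\sigma_jZ.[low_j\,?\,\Psi^{j-1}_\kappa:\Lambda^j],$$

$$\Phi=(term\wedge\tau_0)\vee\bigvee_{\kappa\in\mathcal C}(\kappa\wedge\Psi^h_\kappa).$$

Every variable stands directly under a $\bigcirc$, so $\Phi$ is guarded. The formula $\Psi^{j-1}_\kappa$ is closed, and all new binders of $\Psi^j_\kappa$ have type $\sigma_j$. So $\Phi$ is alternation-free. Each $Step(k,2k,q)$ nests right-hand sides only two deep, and $\Psi^{j-1}_\kappa$ occurs once in $\Psi^j_\kappa$. So $\Phi$ is small.

The formula $\Phi$ is false on constant words. By Lemmas 9 and 10, it remains to show that $\Psi^h_\kappa$ agrees with state 0 at position 0 whenever $\kappa$ is a clock. Let $C$ be the set of positions satisfying $\kappa$.

At the port of $(q,c)$, the formula $\bigcirc^{q'}\kappa$ holds for $q'=q$ and for no other $q'<n$. Suppose that a play enters $\Psi^j_\kappa$, or unfolds its variable $Z$, at this port, and that $q$ has class $j'\le j$. The start of the play is such a situation. Forced moves lead to $\Lambda^{j'}$, and then to $Step(0,0,q)$ at position $c$.

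From there on, $Step(x,y,q')$ and $Next(x,y,q')$ are visited at position $c+x$ and represent state $q'$ at position $c+y$. The choices in $Step$ are exactly those in $\delta(q')$, and literals are read at $c+y$. When $Next(x,y,q')$ is reached, no position strictly between $c$ and $c+y$ is terminal or in $C$. There are three cases.

1. *Position $c+y$ is terminal.* By Lemma 9, the play ends with the winner that the system has at $(q',c+y)$.
2. *Position $c+y$ is not terminal and lies in $C$.* Then $y\ge2n$ and $x<y/2$, so $y-x-q'\ge1$. The play unfolds $Z$ at the port of $(q',c+y)$, and $q'$ has class at most $j'$.
3. *Neither holds.* If $y=2x+1$, the play continues with $Step(x,y,q')$. Otherwise $y=2k$ with $k=x+1$. Since $2k<3M$, we have $k<3n$, and the play meets $X_{k,q'}$ at $c+k$. If $C$ has a next element $c'$ after $c$, then $c'-c>2k$ and $c'-c\ge2n$. Hence $c'-(c+k)>n$. So $\gamma$ is false at $c+k$, and the play continues with $Step(k,2k,q')$.

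Thus the game of the formula is the game of the system, stopped with the correct winner at terminal positions and padded with forced moves. An infinite play of the system eventually stays in one class $Q_j$. The corresponding play of the formula eventually unfolds only variables of type $\sigma_j$. The two plays therefore have the same winner. □

## 7 Complexity Issues

### 7.1 Size

**Theorem 12.** *There is a deterministic polynomial-time algorithm that transforms any closed νTL formula, equation system or monotone automaton into a closed, guarded, alternation-free νTL formula that is equivalent over infinite words. The output is written with shared subformulas and has polynomial size.*

*Proof.* By Theorem 3, it suffices to treat a monotone automaton. Lemma 7 gives a cascade, and Theorem 8 gives a weak system. As its initial state, take the state for the track "$q_0\in W(i)$".

The word $a^\omega$ is accepted iff $q_0\in Win(F_a)$. By Lemma 2, a circuit for this condition can be constructed in polynomial time. Pushing negations to its inputs gives a formula $\theta$ of polynomial size. Now apply Theorem 11. □

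### 7.2 Length

Let $\Gamma(n)$ be the least number such that every closed formula of length at most $n$, over any set of propositions, has an equivalent guarded formula of length at most $\Gamma(n)$.

**Theorem 13.** *There is a constant $c$ such that, for all $n\ge2$,*

$$\Gamma(n)\le\big(n\,B(n^c)\big)^c\qquad\text{and}\qquad B(n)\le2\,\Gamma(cn)^2 .$$

*Proof.* For the first inequality, follow the proof of Theorem 12. Use the second statement of Theorem 8, and take a shortest Boolean formula for $\theta$. The weak system and $\theta$ then have length $n^{O(1)}B(n^{O(1)})$. Theorem 11 increases this length polynomially.

For the second inequality, take a circuit of size at most $n$ and push its negations to the inputs. Regard the inputs as propositions, and let $e$ be a new proposition. List the gates in topological order, with the output last. Let $\beta_j$ be a literal if gate $j$ is an input. Let $\beta_j=X_{j'}*X_{j''}$ if gate $j$ applies $*$ to gates $j'$ and $j''$. The formula

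$$\phi=\mathrm{let}^\mu_e(X_1:=\beta_1,\dots,X_m:=\beta_m;\ \bigcirc X_m)$$

has length $O(n)$. For an assignment $a$ to the inputs, consider the word $w^a=\{e\}\,a\,\emptyset^\omega$. Here $e$ holds at position 0 and fails at position 1. So $\phi$ holds on $w^a$ iff the circuit accepts $a$.

Let $\psi$ be a guarded formula of length $L$ that is equivalent to $\phi$. Play its game on the nodes of its syntax tree. Let $depth(u)$ be the number of $\bigcirc$ operators strictly above node $u$.

At $(u,i)$, consider the quantity $i-depth(u)$. It starts at 0, and moves down the tree do not change it. By guardedness, every unfolding increases it by at least 1. After two unfoldings, the play is therefore at a position $i\ge2$, where the winner does not depend on $a$.

Cut the game tree at the second unfolding, and replace each cut vertex by its constant value. The resulting tree has at most $L+L^2$ nodes. Its leaves are constants or literals about $a$. After deleting forced moves, it is a Boolean formula for the circuit, of length at most $2L^2$. □

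**Corollary 14.** *The function $\Gamma$ is polynomially bounded iff $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$. Unconditionally, $\Gamma(n)\ge n^{3/2-o(1)}$.*

*Proof.* By Theorem 13, $\Gamma$ is polynomially bounded iff $B$ is. The class $\mathsf{NC}^1/\mathrm{poly}$ consists of the languages with Boolean formulas of polynomial length [14]. If $B$ is polynomially bounded, this class contains $\mathsf P$. Conversely, suppose that the circuit value problem has formulas of polynomial length. Fixing the description of a circuit in these formulas shows that $B$ is polynomially bounded.

Andreev's function has circuits of linear size and needs formulas of length $n^{3-o(1)}$ [15]. The second inequality of Theorem 13 gives the lower bound. □

*Remarks.* Theorem 1 enters only through Lemma 2, and the lower bounds do not depend on it. Some result of this strength is needed for Theorem 12. A parity game is an equation system without propositions, and an alternation-free formula can be evaluated on a constant word in polynomial time. So Theorem 12 itself solves parity games in polynomial time.

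The output may contain negated propositions even if the input does not. The transformation therefore applies to closed formulas as a whole, and cannot be used to rewrite a subformula with free variables.

## 8 Related Work

Guarded transformation goes back to Banieqbal and Barringer [4] and to Walukiewicz [5]. Bruse, Friedmann and Lange [8] give exponential upper bounds for guarding formulas, for removing ε-transitions, and for converting equation systems into formulas. Kupke, Marti and Venema [16] study how these problems depend on the size measure. Seidl and Neumann [9] obtain polynomial guarded equation systems from plain formulas. These works treat branching time as well, whereas our polynomial bounds are specific to words. Friedmann and Lange [17] avoid the transformation by giving a tableau for unguarded formulas. Splitting a formula into present and future, as in Section 3, follows the viewpoint of [3], but no result of that paper is used.

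Section 4 is related to the translations into weak automata by Kupferman and Vardi [18] and by Daviaud, Jurdziński and Lehtinen [19]. The latter is quasi-polynomial for parity conditions. Both start from positive transition formulas. Lemma 4 is a variant of the progress measures of Klarlund [20] used in [19]. Black-box evaluation of nested fixpoints on finite lattices is studied in [21] and [22]. Our construction applies such an algorithm to a game whose transitions change from position to position.

The use of approximants to express negative information positively, in Section 5, is inspired by the stage comparison method of Moschovakis and of Gurevich and Shelah [23]. On words, a position sees only linearly many distinct approximants, and their order is determined by the next position. This is why no relations between pairs of positions are needed.

Section 6 combines several older ideas. Thomas [24] encodes states by positions inside blocks. Sparse markers outside periodic regions come from Krieger's marker lemma [25], and choosing them as local minima is familiar from string synchronizing sets [26]. The construct of Section 6.1 resembles the elimination of first-order definitions when two distinct elements are available [27]. It is also in the spirit of the hardness result for μ-calculus model checking on a fixed structure in [28].

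## 9 Conclusion

Over infinite words, guardedness costs only a polynomial number of subformulas. This holds even when the input is an equation system with unguarded cycles, or an automaton whose monotone transition function is given by a circuit with negations. If formulas over arbitrarily many propositions are written as trees, the optimal cost is polynomially related to the cost of turning circuits into formulas. Proving either a polynomial upper bound or a superpolynomial lower bound for it would decide whether $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$.

The degree of our polynomial is large, and the construction is not meant for implementation. It remains open to find a transformation of small degree, and to determine the cost in length for a fixed set of propositions.
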